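\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title{Limits of Acceleration for the Distributed Heavy-Ball Nash Equilibrium Algorithm over Fixed Digraphs}
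\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nguyen, Nguyen and Nedi\'c proved that their distributed heavy-ball algorithm converges geometrically in weakly coupled, strongly monotone games. We ask how fast it can be made in the worst case, when the mixing matrix is fixed and each agent has its own constant step-size and nonnegative momentum. Let $\kappa$ be the condition number of the agents' own problems, and let $\chi$ be the ratio of the coupling constant to the monotonicity constant. Up to factors that depend only on the network, every tuning needs $\min\{\kappa,(1+\chi)\sqrt\kappa\}$ iterations per digit of accuracy. It needs $\kappa$ iterations, even without coupling, if no momentum exceeds one, if the graph is a directed cycle, or if the weights are vertex-transitive. In contrast, on every strongly connected digraph that contains a cycle with sufficiently many disjoint cycles attached, we construct weights for which the unmodified algorithm attains $(1+\chi)\sqrt\kappa$ whenever $\chi\le\sqrt\kappa$. In that range both lower bounds are tight. The construction uses momenta slightly above one, and its constants are very large.
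\end{abstract}

\section{Introduction}
In many networked systems, self-interested agents must reach a Nash equilibrium (NE) without observing all of their competitors. A standard approach lets each agent keep an estimate of the joint action, average it with those of its neighbors, and take a gradient step in its own variable. Every iteration costs a round of communication, so it matters how the number of iterations grows with the conditioning of the game.

Geometric convergence of such schemes was established in~\cite{TN20} for doubly stochastic weights and in~\cite{BG20} for fixed digraphs. Reference~\cite{TN23} obtains better rates by changing the update to include operator extrapolation. Heavy-ball momentum with agent-dependent parameters was studied for distributed optimization in~\cite{XK}. Nguyen, Nguyen and Nedi\'c~\cite{NNN} brought it to games over time-varying digraphs through the algorithm \textbf{DNE-HB}. Their theorem requires weak coupling and small momenta, and the iteration count it certifies is at least quadratic in the condition number $\kappa$. Their simulations show a speed-up, which raises the question of how much momentum can gain.

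For a single agent this question is settled. Polyak's tuning can cycle on smooth strongly convex functions~\cite{LRP}. Goujaud, Taylor and Dieuleveut~\cite{GTD} showed that every constant tuning needs order $\kappa$ iterations, and~\cite{Her} finds the sharp constant. Reference~\cite{PT} treats stationary methods with finite memory and identifies a half-step rule: two-step momentum methods can accelerate if the gradient is queried more than half a step ahead of the iterate, and cannot if it is queried less than half a step ahead. For games with full information, \cite{Az} relates momentum to the shape of the Jacobian spectrum. These works do not say which queries a communication network can produce. In a game this is the main difficulty. Each gradient is evaluated by one agent only, so every agent must be ahead of the network at the same time.

\textbf{Contributions.} We study \textbf{DNE-HB} with a fixed mixing matrix, $m\ge2$ agents, and arbitrary constant step-sizes $\alpha_i>0$ and momenta $\beta_i\ge0$. Let $T$ be its worst-case time constant over smooth strongly monotone games with condition number $\kappa$ and relative coupling $\chi$. All constants depend on the network only.
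\begin{itemize}
\item Every tuning on every network has $T=\Omega(\min\{\kappa,(1+\chi)\sqrt\kappa\})$.
\item If all $\beta_i\le1$, then $T=\Omega(\kappa)$ on every network. On directed cycles and for vertex-transitive weights, this holds for all momenta. For $\chi\le\sqrt\kappa$, order $\kappa$ is reached without momentum.
\item Every strongly connected digraph that contains a large enough \emph{necklace} (Definition~\ref{def:neck}) has weights for which a suitable tuning gives $T=O((1+\chi)(\sqrt\kappa+\chi))$. No weak-coupling condition is needed, and the bound is optimal for $\chi\le\sqrt\kappa$.
\end{itemize}
Thus, on fixed networks, the order $\kappa^2$ of~\cite{NNN} improves to $\kappa$, and no further, in the usual momentum range. Beyond that range the answer depends on the network. On suitable networks the order is $\sqrt\kappa$ for the weakly coupled games of~\cite{NNN}, which heavy-ball play with full information cannot achieve by~\cite{GTD}.

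Sections~\ref{sec:prob} and~\ref{sec:alg} describe the games and the algorithm. Section~\ref{sec:main} proves the lower bounds and gives the construction. Section~\ref{sec:ex} has examples, and Section~\ref{sec:conc} lists open questions.

\textbf{Notations.} We write $[m]=\{1,\dots,m\}$, $\one$ for the all-ones vector, $e_i$ for the $i$th unit vector, $\I$ for the identity, $\adj$ for the adjugate, and $\jmath$ for the imaginary unit. Norms are Euclidean or Frobenius. A real polynomial is Hurwitz if all its roots have negative real parts. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the game, its dimension, $\kappa$ or $\chi$.

\section{Problem Formulation}\label{sec:prob}
There are $m\ge2$ agents. Agent $i$ chooses $x_i\in\R^{n_i}$ to minimize a cost $J_i(x_i,x_{-i})$ that is differentiable in $x_i$. The game mapping is $F(x)=(\nabla_1J_1(x),\dots,\nabla_mJ_m(x))$. We use the hypotheses of~\cite{NNN}.

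\begin{assumption}\label{as:mon}
For some $\mu>0$, we have $\la F(x)-F(y),x-y\ra\ge\mu\|x-y\|^2$ for all $x,y$.
\end{assumption}
\begin{assumption}\label{as:lip}
Each $\nabla_iJ_i$ is $L_1$-Lipschitz in $x_i$ and $L_2$-Lipschitz in $x_{-i}$.
\end{assumption}

We set
\[
\kappa=L_1/\mu\ge1,\qquad \chi=L_2/\mu\ge0 .
\]
\begin{remark}
Each $J_i$ is $\mu$-strongly convex in $x_i$. The game has a unique NE $x^*$, characterized by $F(x^*)=0$ \cite[Theorem~2.3.3]{FP}.
\end{remark}

\section{Distributed Nash Equilibrium Seeking}\label{sec:alg}
The agents communicate over a digraph $\G$ on $[m]$, in which an edge $(j,i)$ means that $i$ hears $j$.

\begin{assumption}\label{as:net}
The graph $\G$ is strongly connected and has all self-loops. The matrix $W$ is row-stochastic, with $W_{ij}\ge w>0$ if $(j,i)$ is an edge and $W_{ij}=0$ otherwise.
\end{assumption}

Agent $i$ holds an estimate $z_i^k=(z_{i1}^k,\dots,z_{im}^k)$ of the joint action, where $z_{ii}^k$ is its own action. Starting from arbitrary $z_i^0$ and $z_i^{-1}$, \textbf{DNE-HB}~\cite{NNN} performs
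\begin{equation}\label{eq:alg}
g_i^k=\nabla_iJ_i\Big(\sum_lW_{il}z_l^k\Big),\qquad
z_{ij}^{k+1}=\sum_lW_{il}z_{lj}^k+\beta_i(z_{ij}^k-z_{ij}^{k-1})-\begin{cases}\alpha_ig_i^k,&j=i,\\0,&j\ne i.\end{cases}
\end{equation}
A \emph{tuning} is a choice of $\alpha_i>0$ and $\beta_i\ge0$ for $i\in[m]$. It may depend on $W,\mu,L_1,L_2$. Let $\bz^k$ have rows $z_i^k$, and let $\bx^*$ have all rows equal to $x^*$. Define
\[
\rho=\sup\ \limsup_{k\to\infty}\|\bz^k-\bx^*\|^{1/k},\qquad T=\frac1{1-\rho},
\]
with $T=\infty$ if $\rho\ge1$. The supremum is over all initial pairs and all games, of any dimension, that satisfy Assumptions~\ref{as:mon} and~\ref{as:lip}. The \emph{time constant} $T\ge1$ measures the asymptotic number of iterations per digit.

\begin{remark}
Theorem~1 of~\cite{NNN} assumes $\sqrt2\chi<\sigma$, where $\sigma\le1/m$ is a network constant. Its rate is the spectral radius $\rho_M<1$ of a nonnegative matrix $M$ with $1-M_{22}\le\bar\alpha\mu$ and $M_{12}M_{21}\ge c(\bar\alpha L_1)^2$, where $\bar\alpha=\max_i\alpha_i$. Since $\rho_M<1$ forces $M_{12}M_{21}<1-M_{22}$, we get $1-\rho_M\le\bar\alpha\mu=O(\kappa^{-2})$. A fixed network is a special case of the model of~\cite{NNN}, so our lower bounds also limit any guarantee that covers all graph sequences.
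\end{remark}

\section{Limits of Acceleration of \textbf{DNE-HB}}\label{sec:main}
Assumptions~\ref{as:mon}--\ref{as:net} hold throughout.

\subsection{Preliminaries}
Let $\bbeta=\Diag(\beta)$. The estimates $q^k=(z_{1i}^k,\dots,z_{mi}^k)$ of agent $i$'s action obey, coordinatewise,
\begin{equation}\label{eq:col}
q^{k+1}=Wq^k+\bbeta(q^k-q^{k-1})-\alpha_ie_ig_i^k .
\end{equation}
For a complex variable $\zeta$, put
\[
D_j=\zeta-\beta_j+\beta_j/\zeta,\quad D=\Diag(D_1,\dots,D_m),\quad \Delta=\det(D-W),\quad N=W\adj(D-W).
\]
Then $N_{ji}/\Delta$ is the transfer function from $-\alpha_ig_i^k$ to $[Wq^k]_j$. Let $\pi$ be the stationary distribution of $W$. We have $\adj(\I-W)=\tau\one\pi^\T$ with $\tau>0$, so
\begin{equation}\label{eq:atone}
\Delta(1)=0,\qquad N_{ji}(1)=\tau\pi_i,\qquad \Delta'(1)=\tau\gamma,\quad\mbox{where }\gamma=\sum_j\pi_j(1-\beta_j).
\end{equation}
For given $(m,w)$ the admissible matrices form a compact set. Hence $\tau$ and $\pi_i$ are bounded above and away from zero in terms of $(m,w)$.

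The first lemma follows from the classical Hermite--Biehler interlacing.

\begin{lemma}\label{lem:hur}
Let $Q(s)=1+q_1s+q_2s^2+\cdots$ be Hurwitz of degree $2p\ge2$. Let $\varphi(t)$ be the continuous argument of $Q(\jmath t)$, $t\ge0$, with $\varphi(0)=0$. Then $\varphi$ is increasing, and the point $u=u(Q)$ with $\varphi(u)=\pi/2$ satisfies $u^{-2}\le q_2$. Moreover:
\begin{enumerate}
\item[(a)] If $\varphi(t)\le\pi-\delta$ with $0<\delta\le\pi/2$, then $|Q(\jmath t)|\le1+q_1t/\sin\delta$.
\item[(b)] If $\varphi(t)\le5\pi/4$, then $|Q(\jmath t)|\le2(1+q_1t+t^2/u^2)$.
\item[(c)] If $t\ge2u$, then $\varphi(t)\ge\pi/2+\arctan(3/(q_1t))$.
\item[(d)] $\max_{0\le t'\le t}|Q(\jmath t')|\le Q(t)\le C\max_{0\le t'\le t}|Q(\jmath t')|$, where $C$ depends only on $p$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Each linear factor of $Q$ has increasing argument, so $\varphi$ increases to $p\pi$. Define $u=u_1<\dots<u_{2p-1}$ by $\varphi(u_j)=j\pi/2$. Counting zeros gives
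\[
\re Q(\jmath t)=\prod_{j\ \rm odd}(1-t^2/u_j^2),\qquad \im Q(\jmath t)=q_1t\prod_{j\ \rm even}(1-t^2/u_j^2).
\]
In particular, $q_2=\sum_{j\ \rm odd}u_j^{-2}\ge u^{-2}$.

In (a) we have $0\le\im Q\le q_1t$. If $\varphi\le\pi/2$, then $0\le\re Q\le1$. Otherwise $|Q|\le\im Q/\sin\delta$.

Part (b) follows from (a) if $\varphi\le3\pi/4$. Otherwise $|Q|\le\sqrt2|\re Q|\le\sqrt2t^2/u^2$.

In (c) we may assume $\varphi(t)<\pi$. Then $1-t^2/u_{j+1}^2\ge1-t^2/u_j^2>0$ for even $j$, so $-\re Q/\im Q\ge(t^2/u^2-1)/(q_1t)\ge3/(q_1t)$.

The first inequality in (d) holds because $Q$ has positive coefficients. The second is the equivalence of norms on polynomials of degree at most $2p$, applied to $s\mapsto Q(ts)$.
\end{IEEEproof}

The next lemma is the polygon construction of~\cite{GTD}, in the form we need.

\begin{lemma}\label{lem:poly}
Let $K\ge4$ be an integer and $\omega=2\pi/K$. Let $\nu\in\mathbb C$ satisfy $0<|\nu|\le1/3$ and $|\arg\nu|\le\omega/3$. There is a $\mu$-strongly convex $f$ on $\R^2=\mathbb C$, with $L_1$-Lipschitz gradient and minimizer $0$, such that $\nabla f(e^{\jmath k\omega})=(\mu+(L_1-\mu)\nu)e^{\jmath k\omega}$ for all integers $k$.
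\end{lemma}
\begin{IEEEproof}
Let $\mathcal P$ be the convex hull of the points $\nu e^{\jmath k\omega}$. The projection onto $\mathcal P$ is $1$-Lipschitz and is the gradient of a convex function. Define $f$ by $\nabla f(x)=\mu x+(L_1-\mu)\,\mathrm{proj}_{\mathcal P}(x)$. By symmetry it suffices to show that $1$ projects to $\nu$, that is, $|\arg(1/\nu-1)|\le\omega/2$. This is equivalent to $|\nu|^{-1}\sin(\omega/2\pm\arg\nu)\ge\sin(\omega/2)$ for both signs, which follows from $3\sin(\omega/6)\ge\sin(\omega/2)$.
\end{IEEEproof}

\subsection{Lower Bounds}
In this subsection, constants depend only on $(m,w)$. Since $T\ge1$, the lower bounds are trivial for $\kappa<8$. We therefore assume $\kappa\ge8$ and $T<\infty$ in the three propositions. Substitute $\zeta=(1+s)/(1-s)$, which maps $s=\jmath\tan(\omega/2)$ to $e^{\jmath\omega}$, and define the polynomials
\[
Q_i(s)=(1-s^2)^m\,\frac{\Delta+\alpha_i\mu N_{ii}}{\alpha_i\mu\tau\pi_i},\qquad P_{ji}(s)=(1-s^2)^m\,\frac{N_{ji}}{\tau\pi_i}.
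\]
Both equal $1$ at $s=0$. In the test games below, any cost that is not specified is $\mu x_j^2/2$.

\begin{proposition}\label{pr:basic}
The following hold for all $i,j$.
\begin{enumerate}
\item[(a)] $Q_i(s)=\prod_{l=1}^{2m}(1+y_ls)$ with $\re y_l>0$ and $|y_l|\le2T$. Also, $Q_i(t)\ge c\kappa t^{2m}$ for $0<t\le1$.
\item[(b)] The coefficients of $P_{ji}$ are bounded by $C$, and $|\gamma|\le CT/\kappa$.
\item[(c)] $Q_i+aP_{ii}$ has no imaginary root for $0\le a\le\kappa-1$, and $Q_1Q_2+aP_{12}P_{21}$ has none for $0\le a\le\chi^2$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Take $J_i=\lambda x_i^2/2$ with $\lambda\in[\mu,L_1]$. Then~\eqref{eq:col} is linear, with monic characteristic polynomial $\zeta^m(\Delta+\alpha_i\lambda N_{ii})$. Its $2m$ roots have modulus at most $\rho<1$, which gives the first part of (c). Their sum is $\tr W+\sum_j\beta_j-\alpha_i\lambda W_{ii}$. Comparing $\lambda=\mu$ and $\lambda=L_1$ gives $\alpha_i(L_1-\mu)w\le4m$. Hence $\alpha_i\mu\le C/\kappa$ and $\sum_j\beta_j\le C$, which bounds $P_{ji}$.

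Let $\zeta_l$ be the roots for $\lambda=\mu$. Then
\[
\alpha_i\mu\tau\pi_iQ_i(s)=\prod_l\big((1+s)-\zeta_l(1-s)\big).
\]
Thus $y_l=(1+\zeta_l)/(1-\zeta_l)$. Each factor has modulus at least $2t$ at $s=t\in(0,1]$, and (a) follows. By~\eqref{eq:atone}, $Q_i'(0)=2\gamma/(\alpha_i\mu\pi_i)+P_{ii}'(0)$. Since $0<Q_i'(0)\le4mT$, this proves (b).

Finally, take $J_1=\mu x_1^2/2+\lambda x_1x_2$ and $J_2=\mu x_2^2/2-\lambda x_1x_2$ with $0\le\lambda\le L_2$. By the matrix determinant lemma, the two coupled copies of~\eqref{eq:col} have characteristic polynomial
\[
\zeta^{2m}\big[(\Delta+\alpha_1\mu N_{11})(\Delta+\alpha_2\mu N_{22})+\alpha_1\alpha_2\lambda^2N_{12}N_{21}\big].
\]
It has no root on the unit circle. This is the second part of (c), with $a=\lambda^2/\mu^2$.
\end{IEEEproof}

By (b), we can fix $t_0=t_0(m,w)\in(0,1]$ such that $P_{ii}(\jmath t)$ and $(P_{12}P_{21})(\jmath t)$ lie within $1/2$ of $1$ for $0\le t\le t_0$. Their arguments then lie in $[-\pi/6,\pi/6]$. We write $\varphi_i(t)$ for the argument of $Q_i(\jmath t)$.

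\begin{proposition}\label{pr:coupling}
We have $T\ge c\min\{\kappa,(1+\chi)\sqrt\kappa\}$.
\end{proposition}
\begin{IEEEproof}
We first show that, for each $i$,
\begin{equation}\label{eq:quarter}
\kappa\le C\big(T+u(Q_i)^{-2}\big).
\end{equation}
If $\varphi_i(t_0)\le5\pi/4$, this follows from $Q_i(t_0)\ge c\kappa$ and Lemma~\ref{lem:hur}(b),(d). Otherwise there is $t\le t_0$ with $\varphi_i(t)=\pi+\arg P_{ii}(\jmath t)$. At $s=\jmath t$ the ratio $-Q_i/P_{ii}$ is positive, so it exceeds $\kappa-1$ by Proposition~\ref{pr:basic}(c). Hence $|Q_i(\jmath t)|\ge(\kappa-1)/2$, and Lemma~\ref{lem:hur}(b) gives~\eqref{eq:quarter}.

We may assume $T\le c_1\kappa$ for a small constant $c_1$ to be chosen. Then~\eqref{eq:quarter} gives $u(Q_i)\le C_1/\sqrt\kappa$, with $C_1$ independent of $c_1$. Lemma~\ref{lem:hur} and Proposition~\ref{pr:basic}(a) give $u(Q_i)^{-2}\le CT^2$. Therefore
\begin{equation}\label{eq:sqrt}
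T\ge c\sqrt\kappa .
\end{equation}

Put $\bar t=2C_1/\sqrt\kappa$, so that $\bar t^2\le T\bar t^2\le4C_1^2c_1$. For small $c_1$ we have $\bar t\le t_0$ and
\[
\tan\big|\arg(P_{12}P_{21})(\jmath\bar t)\big|\le C\bar t\le\frac3{4mT\bar t}.
\]
By Lemma~\ref{lem:hur}(c), the function $\varphi_1+\varphi_2-\arg(P_{12}P_{21})$ is at least $\pi$ at $\bar t$. So it equals $\pi$ at some $t\le\bar t$. There, Proposition~\ref{pr:basic}(c) and Lemma~\ref{lem:hur}(b), applied to $Q_1Q_2$, give
\[
\chi^2/2\le|(Q_1Q_2)(\jmath t)|\le C(1+T\bar t)^2 .
\]
Together with~\eqref{eq:sqrt}, this yields $1+\chi\le CT/\sqrt\kappa$.
\end{IEEEproof}

The next proposition shows that a single agent can prevent acceleration. Define $\ell_i=N_{ii}'(1)/N_{ii}(1)=P_{ii}'(0)/2$.

\begin{proposition}\label{pr:lag}
If $\ell_i\le1/12$ for some $i$, then $T\ge c\kappa$, even when $\chi=0$.
\end{proposition}
\begin{IEEEproof}
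Let $t_K=\tan(\pi/K)$. We have $\arg P_{ii}(\jmath t)\le t/6+Ct^2$ on $[0,t_0]$. Hence there is $K_0=K_0(m,w)\ge4$ such that $t_K\le t_0$ and $\arg P_{ii}(\jmath t_K)\le\pi/(3K)$ for all $K\ge K_0$.

Choose the least $K\ge K_0$ with $Q_i(t_K)\le(\kappa-1)/6$. It exists because $\kappa\ge8$. We claim that
\begin{equation}\label{eq:big}
Q_i(t_K)\ge c\kappa .
\end{equation}
For $K=K_0$, this is Proposition~\ref{pr:basic}(a). For $K>K_0$, it follows from minimality, since $t_{K-1}\le2t_K$ and $Q_i(2t)\le4^mQ_i(t)$.

Put $\omega=2\pi/K$ and
\[
\nu(t)=-\frac{Q_i(\jmath t)}{(\kappa-1)P_{ii}(\jmath t)} .
\]
On $[0,t_K]$ we have $0<|\nu|\le1/3$. The continuous argument $\varphi_i-\arg P_{ii}-\pi$ of $\nu$ starts at $-\pi$. It cannot reach $0$ on this interval, by Proposition~\ref{pr:basic}(c).

Suppose that this argument is at least $-\omega/3$ at $t_K$. Give agent $i$ the cost $f$ of Lemma~\ref{lem:poly} for $\nu=\nu(t_K)$, and let $\lambda=\mu+(L_1-\mu)\nu$. At $\zeta=e^{\jmath\omega}$ we have $\Delta+\alpha_i\lambda N_{ii}=0$. So $\hat q=\adj(D-W)e_i/N_{ii}$ satisfies
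\[
[W\hat q]_i=1,\qquad (D-W)\hat q=-\alpha_i\lambda e_i .
\]
Thus $q^k=e^{\jmath k\omega}\hat q$ is a nonzero periodic solution of~\eqref{eq:col}, while $x^*=0$. This contradicts $T<\infty$.

It follows that $\varphi_i(t_K)\le\pi-\omega/3+\omega/6=\pi-\omega/6$. Since $t_K\le6\sin(\omega/6)$, Lemma~\ref{lem:hur}(a),(d) give $Q_i(t_K)\le C(1+6Q_i'(0))\le CT$. Now use~\eqref{eq:big}.
\end{IEEEproof}

We call $W$ \emph{vertex-transitive} if the permutations of the agents that preserve $W$ act transitively. We can now state the first main result.

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{as:mon}--\ref{as:net} hold. There is $c=c(m,w)>0$ such that every tuning satisfies
\[
T\ge c\min\{\kappa,(1+\chi)\sqrt\kappa\}.
\]
Moreover, $T\ge c\kappa$ for every $\chi\ge0$ in each of the following cases:
\begin{enumerate}
\item[(i)] the momenta all lie in $[0,1]$, or are all equal;
\item[(ii)] $W$ is vertex-transitive;
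\item[(iii)] $\G$ is a directed cycle with self-loops.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The first bound is Proposition~\ref{pr:coupling}. For the second, it suffices to show
\begin{equation}\label{eq:minl}
\min_i\ell_i\le C|\gamma| .
\end{equation}
Indeed, then either Proposition~\ref{pr:lag} applies, or $|\gamma|\ge c$ and Proposition~\ref{pr:basic}(b) applies.

The entry $N_{ii}$ is a polynomial in $D_1,\dots,D_m$, and $D_j(1)=1$, $D_j'(1)=1-\beta_j$. So $\ell_i$ is a linear form in $\one-\beta$, with coefficients that depend only on $W$ and are bounded by $C$.

In case (i), $|1-\beta_j|\le|\gamma|/\pi_j$ for all $j$, which gives~\eqref{eq:minl}.

In case (ii), $\pi$ is uniform and the form $\sum_i\ell_i$ is invariant under a transitive group. It is therefore a bounded multiple of $\sum_j(1-\beta_j)=m\gamma$.

In case (iii), $\Delta=\prod_j(D_j-W_{jj})-\prod_j(1-W_{jj})$. The identity $N=D\adj(D-W)-\Delta\I$ gives
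\[
N_{ii}=W_{ii}\prod_{j\ne i}(D_j-W_{jj})+\prod_j(1-W_{jj}).
\]
With $b_j=(1-\beta_j)/(1-W_{jj})$, we get $\ell_i=W_{ii}\sum_{j\ne i}b_j$ and $\sum_jb_j=\tau\gamma/\prod_j(1-W_{jj})$. If $b_i$ is the largest, then $\sum_{j\ne i}b_j\le\frac{m-1}m\sum_jb_j$, and~\eqref{eq:minl} follows.
\end{IEEEproof}

\begin{remark}
For $\chi=0$, the first bound is the familiar $\sqrt\kappa$ barrier; see~\cite{Wu} for a gain-margin proof. The first bound uses only quadratic games. The second also uses one non-quadratic cost on $\R^2$.
\end{remark}

\subsection{Convergence Results}
We translate $x^*$ to $0$. Multiplying all costs by a positive number and dividing the step-sizes by it changes neither the iterates nor $\kappa$ and $\chi$. We may therefore fix the step-sizes and choose $\mu$ instead. Let $g^k=(g_i^k)_i$, and let $y_i^k=\sum_lW_{il}z_{li}^k$ be the own block of agent $i$'s query point.

We first record what is possible without momentum, using the usual splitting into an average and a consensus error (compare~\cite{TN20,BG20}).

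\begin{proposition}\label{pr:plain}
For $\beta=0$ and suitable step-sizes, $T\le C(\kappa+\chi^2)$, where $C$ depends only on $W$.
\end{proposition}
\begin{IEEEproof}
Take $\alpha_i=1/\pi_i$ and $\mu=\delta/(\kappa+\chi^2)$ with $\delta$ small. Then $L_1,L_2\le\delta$ and $L_2^2\le\delta\mu$.

If $F$ is smooth, then $F(y)-F(0)=\bar Jy$, where $\bar J$ is an averaged Jacobian. Its diagonal blocks are symmetric, and its off-diagonal part has norm at most $\sqrt mL_2$. Splitting $\bar J$ into its positive semidefinite symmetric part and its skew part gives
\[
\|F(y)\|^2\le2(L_1+\sqrt mL_2)\la F(y),y\ra+2mL_2^2\|y\|^2\le C\delta\la F(y),y\ra .
\]
Mollification extends this to every admissible $F$.

Let $p^k=\sum_i\pi_iz_i^k$ and $\xi^k=\bz^k-\one(p^k)^\T$. Then $p^{k+1}=p^k-g^k$ and $\xi^{k+1}=(W-\one\pi^\T)\xi^k+O(\|g^k\|)$. The matrix $W-\one\pi^\T$ is a contraction in some inner-product norm $\|\cdot\|_*$. Also $\|y^k-p^k\|\le C\|\xi^k\|$ and $\|g^k-F(y^k)\|\le CL_2\|\xi^k\|$. With $Z_k^2=\la F(y^k),y^k\ra+\|\xi^k\|^2$, we obtain
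\[
\|g^k\|^2\le C\delta Z_k^2,\qquad \la g^k,p^k\ra\ge\la F(y^k),y^k\ra-C\sqrt\delta Z_k^2 .
\]
For small $\delta$, the function $V_k=\|p^k\|^2+\|\xi^k\|_*^2$ therefore satisfies $V_{k+1}-V_k\le-cZ_k^2$. Since $V_k\le CZ_k^2/\mu$, the claim follows.
\end{IEEEproof}

To do better, we let the network perform the extrapolation.

\begin{definition}
The pair $(W,\beta)$ is \emph{critical} if $\zeta^m\Delta$ has a double root at $1$ and all its other roots lie in the open unit disc. If $\Psi$ has a pole of order exactly two at $1$, let $\ld\Psi$ be the logarithmic derivative of $(\zeta-1)^2\Psi(\zeta)/\zeta$ at $1$. The \emph{lead} of agent $i$ in a critical pair is $\ld(N_{ii}/\Delta)$.
\end{definition}

The threshold $1/2$ below is the half-step threshold of~\cite{PT}, and the proof uses the off-by-one inequality of~\cite{LRP}. The additional work concerns the coupling between agents.

\begin{proposition}\label{pr:lead}
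Let $(W,\beta^\circ)$ be critical, with every lead larger than $1/2$. For all $\mu,L_1,L_2$ there is a tuning with $0\le\beta\le\beta^\circ$ and
\[
T\le C(1+\chi)(\sqrt\kappa+\chi),
\]
where $C$ depends only on $(W,\beta^\circ)$.
\end{proposition}
\begin{IEEEproof}
\emph{Step 1: coordinates.} By~\eqref{eq:atone}, $\pi^\T\beta^\circ=1$. Take $\beta=(1-\gamma)\beta^\circ$ with $\gamma\ge0$ small, which agrees with the notation of~\eqref{eq:atone}. The state $(q^k,q^{k-1})$ of~\eqref{eq:col} has transition matrix
\[
A=\begin{bmatrix}W+\bbeta&-\bbeta\\ \I&0\end{bmatrix},\qquad \det(\zeta\I-A)=\zeta^m\Delta=(\zeta-1)(\zeta-b)\Delta_s(\zeta).
\]
Here $b$ is real and close to $1$, and the roots of $\Delta_s$ stay in a disc of radius less than $1$. Put $\varepsilon=1-b$. Since $\varepsilon\Delta_s(1)=\tau\gamma$ and $\Delta_s(1)>0$, every small $\varepsilon>0$ arises from a small $\gamma>0$.

Let $\Pi$ be the spectral projector of $A$ for $\{1,b\}$. It has rank two and is continuous in $\gamma$. The vector $\mathbf e=(\one,\one)$ spans $\ker(A-\I)$, and $(A-\I)(A-b\I)\Pi=0$. Hence $(A-b\I)\Pi(e_i,0)=h_i\mathbf e$ for a scalar $h_i$.

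At $\gamma=0$, the number $h_i$ is the coefficient of $(\zeta-1)^{-2}$ in $N_{ii}/\Delta$, namely $\tau\pi_i/\Delta_s(1)>0$. For small $\gamma$ we can thus define $\mathbf f_i$ by $\Pi(e_i,0)=h_i(\mathbf e+\mathbf f_i)$. Then $A\mathbf f_i=b(\mathbf e+\mathbf f_i)$. The vectors $\mathbf e,\mathbf f_i$ are independent at $\gamma=0$, and hence uniformly so for small $\gamma$. Let $\theta_i=(e_i^\T W,0)\mathbf f_i$. At $\gamma=0$,
\[
\frac{N_{ii}}{\Delta}=h_i\Big(\frac{\zeta}{(\zeta-1)^2}+\frac{\theta_i}{\zeta-1}\Big)+O(1)\qquad(\zeta\to1),
\]
so $\theta_i$ is the lead of agent $i$. Consequently $2b\min_i\theta_i-1\ge c$ for small $\gamma$.

Set $\alpha_i=1/h_i$. Write the state of block $i$ as $\mathbf ep_i^k+\mathbf f_iv_i^k+\xi_i^k$ with $\Pi\xi_i^k=0$, and stack over $i$. This gives
\begin{equation}\label{eq:modal}
v^{k+1}=bv^k-g^k,\quad p^{k+1}=p^k+v^{k+1},\quad \xi^{k+1}=S\xi^k-Bg^k,\quad y^k=p^k+\Theta v^k+B'\xi^k .
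\end{equation}
Here $\Theta$ multiplies block $i$ by $\theta_i$, and $B,B'$ are bounded. The map $S$ acts as $A(\I-\Pi)$. It is a contraction in an inner-product norm $\|\cdot\|_*$, uniformly for small $\gamma$.

Let $\varrho_k=\|v^k\|+\|\xi^k\|$. Every row of $W\bz^k$ is within $C\varrho_k$ of $p^k$, so
\begin{equation}\label{eq:near}
\|y^k-p^k\|\le C\varrho_k,\qquad\|g^k-F(y^k)\|\le CL_2\varrho_k .
\end{equation}
The function $f(y)=\sum_i(J_i(y_i,0)-J_i(0,0))$ is convex and nonnegative, has $L_1$-Lipschitz gradient, and satisfies $\|F(y)-\nabla f(y)\|\le\sqrt mL_2\|y\|$.

\emph{Step 2: parameters.} For a small constant $\delta>0$, take
\[
\sqrt\mu=\frac{\delta^3}{\sqrt\kappa+\chi},\qquad\varepsilon=\frac{\delta^2(1+\chi)}{\sqrt\kappa+\chi}.
\]
Then $\varepsilon\le\delta^2$, $L_1\le\delta^6$ and $L_2\le\delta\varepsilon\sqrt\mu$. Until $\delta$ is fixed, constants do not depend on it. For $k\ge1$, put $d^k=\xi^k-\xi^{k-1}$, $a^k=g^k-g^{k-1}$ and
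\[
Z_k^2=\varepsilon\|v^k\|^2+\varepsilon\la F(y^k),y^k\ra+\|g^k\|^2+\|d^k\|^2+\|a^k\|^2 .
\]
From~\eqref{eq:modal} we have $(\I-S)\xi^{k-1}=-d^k-Bg^{k-1}$, $bv^{k-1}=v^k+g^{k-1}$, and
\begin{equation}\label{eq:dy}
y^k-y^{k-1}=v^k-\Theta g^k+\Theta a^k-\varepsilon\Theta v^{k-1}+B'd^k .
\end{equation}
Hence $\varrho_k$, $\varrho_{k-1}$ and $\|y^k-y^{k-1}\|$ are at most $CZ_k/\sqrt\varepsilon$. Assumption~\ref{as:mon} gives $\|y^k\|\le Z_k/\sqrt{\varepsilon\mu}$. Therefore
\begin{equation}\label{eq:err}
\|g^l-\nabla f(y^l)\|\le CL_2(\|y^l\|+\varrho_l)\le C\delta\sqrt\varepsilon Z_k,\qquad l\in\{k-1,k\}.
\end{equation}

\emph{Step 3: three estimates.} Convexity and smoothness give
\[
f(y^k)-f(y^{k-1})\le\la\nabla f(y^k),y^k-y^{k-1}\ra-\tfrac1{2L_1}\|\nabla f(y^k)-\nabla f(y^{k-1})\|^2 .
\]
Replace $1/(2L_1)$ by the smaller number $2/\delta$, and use~\eqref{eq:dy} and~\eqref{eq:err}. We get
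\begin{equation}\label{eq:E1}
f(y^k)-f(y^{k-1})\le\la g^k,v^k\ra-\la g^k,\Theta g^k\ra+C\|g^k\|(\|a^k\|+\|d^k\|)-\delta^{-1}\|a^k\|^2+C\delta Z_k^2 .
\end{equation}

Next, $u^k=\varepsilon p^k+bv^k$ satisfies $u^{k+1}=u^k-g^k$. For $\mathcal E_k=(\|u^k\|^2+\|v^k\|^2)/2$, expansion and~\eqref{eq:near} give
\begin{align}
\mathcal E_{k+1}-\mathcal E_k&=-\tfrac{1-b^2}2\|v^k\|^2-\varepsilon\la g^k,p^k\ra-2b\la g^k,v^k\ra+\|g^k\|^2\nonumber\\
&\le-\tfrac\varepsilon2\|v^k\|^2-\varepsilon\la F(y^k),y^k\ra-2b\la g^k,v^k\ra+\|g^k\|^2+C\delta Z_k^2 .\label{eq:E2}
\end{align}

Finally, $d^{k+1}=Sd^k-Ba^k$, so
\begin{equation}\label{eq:E3}
\|d^{k+1}\|_*^2-\|d^k\|_*^2\le-c\|d^k\|^2+C\|a^k\|^2 .
\end{equation}

\emph{Step 4: the rate.} Let $V_k=\mathcal E_k+2bf(y^{k-1})+\Lambda\|d^k\|_*^2$. When~\eqref{eq:E1}--\eqref{eq:E3} are added with these weights, the terms $\la g^k,v^k\ra$ cancel, and $\|g^k\|^2-2b\la g^k,\Theta g^k\ra\le-c\|g^k\|^2$. Apply Young's inequality to the product in~\eqref{eq:E1}. Choosing first $\Lambda$ large and then $\delta$ small gives
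\[
V_{k+1}-V_k\le-cZ_k^2 .
\]

Now fix $\delta$. We have $f(y)\le\la\nabla f(y),y\ra\le(1+\sqrt m\chi)\la F(y),y\ra$ and $\|u^{k+1}\|\le\varepsilon\|y^k\|+C\varrho_k+\|g^k\|$. Thus
\[
V_{k+1}\le C\Big(\frac\varepsilon\mu+\frac{1+\chi}\varepsilon\Big)Z_k^2\le C\bar TZ_k^2,\qquad\bar T=(1+\chi)(\sqrt\kappa+\chi).
\]
It follows that $(1+c/\bar T)V_{k+1}\le V_k$. Moreover, $\|\bz^k\|^2\le CZ_k^2/(\varepsilon\mu)\le CV_k/(\varepsilon\mu)$ and $V_1\le C(\|\bz^0\|+\|\bz^{-1}\|)^2$. Hence
\begin{equation}\label{eq:unif}
\|\bz^k\|\le C(\sqrt\kappa+\chi)^{3/2}(1-c/\bar T)^k\big(\|\bz^0\|+\|\bz^{-1}\|\big),
\end{equation}
which proves the claim.
\end{IEEEproof}

It remains to find a network in which every agent has a large lead. By Theorem~\ref{th:lower}, it cannot be a directed cycle or have vertex-transitive weights.

\begin{definition}\label{def:neck}
A \emph{necklace with $r$ beads} consists of a directed cycle with more than $r$ nodes (the ring) and $r$ pairwise node-disjoint directed cycles of length at least two (the beads). Each bead meets the ring in exactly one node, its \emph{hub}.
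\end{definition}

Each hub will use a momentum above one. By itself it would be unstable, but its bead stabilizes it, and together they pass on a prediction of their input. Many predictors in series put all agents ahead.

\begin{proposition}\label{pr:neck}
There is an absolute constant $r_0$ with the following property. Suppose that $\G$ contains a necklace with $r_0$ beads, or a necklace with at least $40$ beads that includes every node. For every $\bar\beta>1$, there are $W$ satisfying Assumption~\ref{as:net} for some $w>0$, and $\beta^\circ\in[0,\bar\beta]^m$, such that $(W,\beta^\circ)$ is critical and every lead exceeds $1/2$.
\end{proposition}
\begin{IEEEproof}
\emph{Step 1: a limiting model.} Let $\cK$ be the node set of the necklace. Choose a ring node $o$ that is not a hub, and number the beads $1,\dots,r$ along the ring, starting after $o$. In each bead choose a node other than the hub, its \emph{tip}. We call $o$, the hubs and the tips \emph{active}.

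Define a stochastic matrix $U$ on $\cK$. Each hub gives weight $4/15$ to its ring predecessor and $11/15$ to its bead predecessor. Every other node gives weight $1$ to its predecessor. For scales $\lambda_j\in(0,1]$ to be chosen, set
\[
\psi_{{\rm hub}\,j}(s)=1-\tfrac{14}{15}\lambda_js+\tfrac{16}{15}\lambda_j^2s^2,\qquad\psi_{{\rm tip}\,j}(s)=1+\lambda_js+\lambda_j^2s^2,
\]
and set $\psi_a=1$ at inactive nodes. Define
\begin{gather*}
E(s)=(15-14s+16s^2)(1+s+s^2)-11=4+s+17s^2+2s^3+16s^4,\\
H(s)=\frac{4(1+s+s^2)}{E(s)},\qquad R(s)=\prod_{j=1}^rH(\lambda_js)=1+R_1s+R_2s^2+R_3s^3+\cdots .
\end{gather*}
The quartic $E$ is Hurwitz by the Routh--Hurwitz test, since its coefficients are positive and $1\cdot17\cdot2>4\cdot2^2+1^2\cdot16$. So $\tilde R=(R-1-R_1s)/s^2$ is bounded on $\re s\ge0$. Choose $M>\sup_{\re s\ge0}|\tilde R|$, and put
\[
\psi_o(s)=1+R_1s+Ms^2,\qquad\Omega(s)=\Diag(\psi_a(s))-U .
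\]

Deleting the row and column of $o$ leaves a block triangular matrix with determinant $\prod_j(E(\lambda_js)/15)$. Eliminating bead $j$ shows that the value at its hub is $H(\lambda_js)$ times the value at the hub's ring predecessor. The Schur complement at $o$ is therefore $\psi_o-R=s^2(M-\tilde R)$. Consequently, $\det\Omega$ has degree $4r+2$, a double root at $0$, and all other roots in $\re s<0$.

Block inversion gives
\begin{equation}\label{eq:inv}
s^2[\Omega^{-1}]_{aa'}=\frac{X_aY_{a'}}{M-\tilde R}+O(s^2)\qquad(s\to0),
\end{equation}
where $X_o=Y_o=1$, and $\Omega X$ and $Y^\T\Omega$ vanish outside coordinate $o$. Solving along the ring, $X_a$ is a product $\prod_{l\le j}H(\lambda_ls)$, and $Y_a$ is a positive multiple of a product $\prod_{l\ge j'}H(\lambda_ls)$, where empty products are allowed. The only modification occurs when $a$ lies on a bead. Then $j=j'$ is the index of that bead, and each product may be divided by $\psi_{{\rm tip}\,j}$.

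\emph{Step 2: positive leads in the model.} Direct expansion gives
\[
\log H(s)=\tfrac34s-\tfrac{119}{32}s^2-\tfrac7{64}s^3+O(s^4).
\]
Let $\Sigma_p=\sum_j\lambda_j^p$, so that $\Sigma_3\le\Sigma_2\le\Sigma_1$. If $\Sigma_1\ge40$, then
\[
R_3=\frac{9\Sigma_1^3-357\Sigma_1\Sigma_2-14\Sigma_3}{128}\ge\frac{\Sigma_1(9\Sigma_1^2-357\Sigma_1-14)}{128}\ge\frac{40\cdot106}{128}>1 .
\]
The logarithmic derivative of~\eqref{eq:inv} at $0$ is
\[
\vartheta_{aa'}=\frac{R_3}{M-R_2}+\frac{X_a'(0)}{X_a(0)}+\frac{Y_{a'}'(0)}{Y_{a'}(0)},
\]
and its first term exceeds $1/(2M)$.

If the necklace includes every node and $r\ge40$, take all $\lambda_j=1$. For $a=a'$, the last two terms sum to at least $\frac34(r+1)-2>0$ on a bead, and are nonnegative elsewhere. Thus $\vartheta_{aa}>0$ for all $a$.

In the general case we also need the off-diagonal entries. Take $r=40+2h$ and
\[
(\lambda_1,\dots,\lambda_r)=(2^{-h},\dots,2^{-1},\underbrace{1,\dots,1}_{40},2^{-1},\dots,2^{-h}).
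\]
The number $M$ can be chosen independently of $h$. To see this, consider the union of the closed right half-plane and a small closed disc about $0$ containing no pole of $H$. On this set $|H(s)|\le\min\{C,e^{C|s|}\}$, and $|H(s)|\le1$ once $|s|\ge s_0$, for some $s_0$. The numbers $2^{-l}|s|$ below $s_0$ sum to at most $2s_0$, so $|R|\le C^{40}e^{4Cs_0}$. Also $R_1\le32$. This bounds $\tilde R$ outside the disc, and the maximum principle bounds it inside.

Fix $h\ge1$ with $2^{-h}<1/M$, and let $r_0=40+2h$. The quantity $\frac34\sum_{l\le j}\lambda_l-\lambda_j$ equals $-2^{-h}/4$ for $j=1$. It is nonnegative for $j\ge2$, because $\lambda_j\le2\lambda_{j-1}$. Hence $X_a'(0)/X_a(0)\ge-2^{-h}/4$, and the same holds for $Y$ by symmetry. Thus $\vartheta_{aa'}>0$ for all $a,a'\in\cK$.

\emph{Step 3: discrete time.} For an active node write $\psi_a=1+t_as+M_as^2$. For small $\eta>0$, set
\[
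\beta_a=1-\frac{\eta t_a}{M_a},\qquad W^0_{aa}=1-\frac{\eta^2}{M_a},\qquad W^0_{aa'}=\frac{\eta^2U_{aa'}}{M_a}\quad(a'\in\cK,\ a'\ne a).
\]
All other agents have zero momentum. An inactive node of $\cK$ uses its row of $U$. A node outside $\cK$ gives weight $1$ to its predecessor on a shortest path from $\cK$.

Substitute $\zeta=1+\eta s$, and note that $D_a-1=(\zeta-1)(\zeta-\beta_a)/\zeta$. Multiplying each active row of the $\cK$ block of $D-W^0$ by $M_a/\eta^2$ gives a matrix $\Omega_\eta(s)$ with off-diagonal part $-U$. Its diagonal entries are $1+(t_as+M_as^2)/(1+\eta s)$ at active nodes and $1+\eta s$ elsewhere.

The derivative of $\det\Omega_\eta$ at $0$ is a fixed positive combination of the derivatives of these entries, and it vanishes for $\eta=0$. We change $t_o$ by $O(\eta)$ to make it vanish exactly. Then $\Delta(1)=\Delta'(1)=0$, and $\Omega_\eta\to\Omega$ locally uniformly as $\eta\to0$.

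The block of $W^0$ on the non-active nodes is nilpotent, so $\zeta^m\Delta\to(\zeta-1)^{4r+2}\zeta^{2m-4r-2}$. By Hurwitz's theorem on zeros of limits, the $4r+2$ roots near $1$ are $1+\eta(s_l+o(1))$, where $s_l$ are the roots of $\det\Omega$. Two equal $1$, and the others lie in the open unit disc. So $(W^0,\beta)$ is critical for small $\eta$.

Let $\Phi=(D-W)^{-1}$, for now with $W=W^0$. Since $s^2\Omega_\eta^{-1}\to s^2\Omega^{-1}$ uniformly near $0$, we have $\eta\ld\Phi_{aa'}\to\vartheta_{aa'}$. Fix $\eta$ so small that the active momenta lie in $(0,\min\{2,\bar\beta\})$ and
\begin{equation}\label{eq:large}
\ld\Phi_{aa'}>2m+2
\end{equation}
for all the pairs treated in Step~2.

\emph{Step 4: the remaining edges and agents.} Take any $\bar W$ satisfying Assumption~\ref{as:net}, and put $W=(1-\eta')W^0+\eta'\bar W$ with $\eta'>0$ small. The quantity $\Delta'(1)$ is affine in $\beta_o$. Its slope is nonzero at $W^0$, because $o$ lies in the only recurrent class. We can thus restore $\Delta'(1)=0$ by a change of $\beta_o$ that vanishes as $\eta'\to0$. Call the resulting vector $\beta^\circ$. By continuity, $(W,\beta^\circ)$ is critical, and the momentum bounds and~\eqref{eq:large} persist.

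Suppose $\cO=[m]\setminus\cK$ is nonempty. With $G(\zeta)=(\zeta\I-W_{\cO\cO})^{-1}$, block inversion gives
\begin{equation}\label{eq:out}
\Phi_{\cO\cO}=G+GW_{\cO\cK}\Phi_{\cK\cK}W_{\cK\cO}G .
\end{equation}
The entry $G_{ij}(1)$ is the expected number of visits to $j$ before the chain $W$, started at $i$, leaves $\cO$. If it is zero, then $G_{ij}$ vanishes identically. Counting only the visits made from the first arrival at $l$ onward gives $G_{il}G_{lj}\le G_{ll}G_{ij}$ at $\zeta=1$. Also $\tr G(1)\to|\cO|<m$ as $\eta'\to0$, by nilpotency. Hence, for small $\eta'$,
\[
-G_{ij}'(1)=[G(1)^2]_{ij}\le mG_{ij}(1).
\]

Each $\Phi_{aa'}$ has leading coefficient $\tau\pi_{a'}/\Delta_s(1)>0$ at its double pole. By~\eqref{eq:out}, for $i\in\cO$ the number $\ld\Phi_{ii}$ is a convex combination of numbers that are each at least $\ld\Phi_{aa'}-2m$ for some $a,a'\in\cK$. So $\ld\Phi_{ii}>2$ for every $i\in[m]$. Finally, $N_{ii}/\Delta=D_i\Phi_{ii}-1$, so the lead of agent $i$ is $\ld\Phi_{ii}+1-\beta_i^\circ>1$.
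\end{IEEEproof}

We can now state the second main result.

\begin{theorem}\label{th:upper}
Let $\G$ be strongly connected with all self-loops. Suppose it contains a necklace with $r_0$ beads, or a necklace with at least $40$ beads that includes every node. For every $\bar\beta>1$ there are a matrix $W$ satisfying Assumption~\ref{as:net} and a constant $C$, both independent of $\mu,L_1,L_2$, such that some tuning with momenta in $[0,\bar\beta]$ achieves
\[
T\le C(1+\chi)(\sqrt\kappa+\chi).
\]
\end{theorem}
\begin{IEEEproof}
Apply Proposition~\ref{pr:lead} to the pair from Proposition~\ref{pr:neck}.
\end{IEEEproof}

Let $T^*(W,\bar\beta)$ be the infimum of $T$ over tunings with momenta at most $\bar\beta$. Theorems~\ref{th:lower} and~\ref{th:upper} and Proposition~\ref{pr:plain} give the following exact orders.

\begin{corollary}\label{cor}
Uniformly over $\kappa\ge1$ and $0\le\chi\le\sqrt\kappa$, with constants depending on the network:
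\begin{enumerate}
\item[(a)] $T^*(W,1)=\Theta(\kappa)$ for every $W$.
\item[(b)] $T^*(W,\infty)=\Theta(\kappa)$ if $W$ is vertex-transitive or $\G$ is a directed cycle.
\item[(c)] For the matrix of Theorem~\ref{th:upper}, both $T^*(W,\bar\beta)$ and $T^*(W,\infty)$ are $\Theta((1+\chi)\sqrt\kappa)$, and no fixed network has a smaller order.
\end{enumerate}
\end{corollary}

\begin{remark}
The two theorems also identify the coupling condition that acceleration requires. As $\kappa\to\infty$, some fixed network admits $T=o(\kappa)$ if and only if $L_2=o(\sqrt{\mu L_1})$. Some fixed network admits $T=O(\sqrt\kappa)$ if and only if $L_2=O(\mu)$. The condition $\sigma\mu>\sqrt2L_2$ of~\cite{NNN} falls in the second regime.
\end{remark}

\section{Examples}\label{sec:ex}
We take $\chi\le1$, which includes the games covered by~\cite{NNN}.

\emph{Directed cycles.} The best time constant is $\Theta(\kappa)$ for all weights, even with unrestricted momenta. This covers every network with two agents.

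\emph{Complete graphs.} With uniform weights the best time constant is again $\Theta(\kappa)$. For $m\ge81$, a ring of $m-40$ nodes and $40$ beads of length two include every node. The same graph therefore has other fixed weights that give $\Theta(\sqrt\kappa)$.

\emph{Undirected graphs.} An undirected edge is a directed cycle of length two. So Theorem~\ref{th:upper} applies to any connected undirected graph with a cycle of more than $r_0$ nodes and $r_0$ disjoint edges that each have exactly one end on it. Large square grids and square tori are examples. On a torus, equal neighbor weights are vertex-transitive and give only $\Theta(\kappa)$.

These are worst-case statements, and Corollary~\ref{cor}(a),(b) do not exclude larger gains on quadratic games such as the Nash--Cournot game in~\cite{NNN}. We report no simulations. The constant in Theorem~\ref{th:upper} involves the gain of at least $40$ resonant stages in series, and the tuning uses global information. The theorem establishes what is attainable and is not a practical tuning rule.

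\section{Conclusions and Future Work}\label{sec:conc}
For $\chi\le\sqrt\kappa$, the best time constant that \textbf{DNE-HB} can reach on a fixed network has order $(1+\chi)\sqrt\kappa$. Any improvement in order over $\kappa$ requires non-identical momenta, one of them above one, on a network that is neither a directed cycle nor vertex-transitive. We have not characterized all graphs that admit acceleration; undirected trees are an open case. It also remains open what the optimal order is for $\chi\gg\sqrt\kappa$, and whether deliberately time-varying weights can remove the obstruction on cycles.

\end{document}
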